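\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Minimal penalties for strongly consistent selection of identifiable GARCH models without moment conditions on the process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract} :
Kengne (2021) proved that a penalized Gaussian quasi likelihood selects the true affine causal model almost surely if the penalty is $o(n)$ and grows faster than $\log\log n$. He assumed more than four moments for both the noise $\xi$ and the process. We determine the cost of dropping the moment of the process. The setting is a finite family of GARCH models, with an identifiable and strictly stationary true model and an iid noise with $0<\mathrm{var}(\xi_0^2)<\infty$. For $r>4$, the penalty $(\log n)^{2/(r-2)}$ is strongly consistent for all such processes if and only if $\E|\xi_0|^r<\infty$. The lower bound is reached by processes with a finite moment of any prescribed order $s<4$. The BIC is strongly consistent for all such processes if $\E[\xi_0^4\log\log(3+|\xi_0|)]<\infty$, and no weight of smaller order can replace $\log\log$. In particular, the BIC can fail to be strongly consistent although the noise has a finite fourth moment.

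\section{Introduction}

Let $(\xi_t)_{t\in\Z}$ be iid with mean $0$ and variance $1$. Among the affine causal models of Bardet and Wintenberger \cite{BW}, we study the following ones.

\medskip
\noindent\textbf{Class} GARCH$(p,q)$: for $\theta=(\omega,\alpha_1,\ldots,\alpha_p,\beta_1,\ldots,\beta_q)$, the process $X=(X_t)_{t\in\Z}$ solves
\begin{equation}\label{model}
X_t=\sqrt{H_\theta^t}\,\xi_t,\qquad H_\theta^t=\omega+\sum_{i=1}^p\alpha_iX_{t-i}^2+\sum_{j=1}^q\beta_jH_\theta^{t-j}.
\end{equation}
The orders $p\ge1$ and $q\ge0$ are fixed, and $d=1+p+q$. We observe $(X_1,\ldots,X_n)$, generated with an unknown parameter $\theta^*$ in a compact set $\Theta$. We use the framework of \cite{BKK,K21}:
\begin{itemize}
\item a model is a set $m\subset\{1,\ldots,d\}$ of free coordinates, which always includes that of $\omega$;
\item $\Theta(m)$ consists of the $\theta\in\Theta$ that vanish outside $m$;
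\item the true model $m^*$ is the support of $\theta^*$, and it belongs to the collection $\mathcal M$ of candidates.
\end{itemize}
The selected model $\widehat m$ minimizes minus twice the maximized Gaussian quasi log-likelihood plus $|m|\kappa_n$. We ask how slowly $\kappa_n$ may grow if $\widehat m$ is to be \emph{strongly consistent}, that is, almost surely equal to $m^*$ for all large $n$.

\medskip
For autoregressions the answer is $\log\log n$, by Hannan and Quinn \cite{HQ}. The same order is minimal for some non-regular problems (Gassiat and van Handel \cite{GvH}). In the affine causal class, weak consistency is due to Bardet {\it et al.} \cite{BKK}. Kengne \cite{K21} obtained strong consistency for $\log\log n\ll\kappa_n\ll n$, at an interior parameter and under a contraction condition that gives $\E|X_0|^r<\infty$ for some $r>4$. He closed by asking for which penalties strong consistency fails, and by suggesting a change of contrast in order to lower the moment of the process. Diop and Kengne \cite{DK} added covariates. Kengne \cite{K22} showed that a large multiple of $\log\log n$ suffices and that, under a further condition, a small one does not. These almost sure results rest on a square integrable score, which they derive in the affine class from a fourth moment of the process.

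For a GARCH process this moment is a serious restriction. It is not needed for estimation when all the coefficients are positive \cite{BHK,FZ04}. But an overfitted model has zero coefficients, and Francq and Zako\"{\i}an \cite{FZ07} observed that the information matrix may then be infinite. Liu {\it et al.} \cite{LTZ} proved the weak consistency of the BIC under a fractional moment in the related linear double autoregressive model. We know of no result on strong consistency for GARCH models with infinite information.

\medskip
We show that the scale $\log\log n$ is wrong in this situation, and we find what replaces it. Assume that $0<\mathrm{var}(\xi_0^2)<\infty$, that $\theta^*$ is identifiable, and that $X$ is strictly stationary.
\begin{itemize}
\item[(i)] For $r>4$, the penalty $(\log n)^{2/(r-2)}$ is strongly consistent for all such processes exactly when $\E|\xi_0|^r<\infty$. This remains true if we also require $\E|X_0|^s<\infty$ for a given $s<4$. Hence, for GARCH selection, the conclusion of \cite{K21} cannot be extended to any moment order below four.
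\item[(ii)] At $r=4$ this penalty is that of the BIC, and the equivalence breaks down. The condition $\E[\xi_0^4\log\log(3+|\xi_0|)]<\infty$ is sufficient, and the order of the weight $\log\log$ is optimal.
\item[(iii)] The phenomenon occurs in the choice between ARCH(1) and GARCH(1,1) with Student noise. There the change of regime takes place at the third moment of the process. Beyond it, an integral test characterizes the strongly consistent penalties among the non-decreasing ones of order $o(n)$.
\end{itemize}

Section 2 gives the assumptions and the criterion, and Section 3 the results. Section 4 discusses their limits. The proofs are in Section 5.

\section{Assumptions and the model selection criterion}

\subsection{Assumptions on the class of models}

Let $\Theta$ be the set of $\theta$ with $\omega\in[\underline\omega,\overline\omega]$, $\alpha_i\in[0,\overline\alpha]$, $\beta_j\ge0$ and $\sum_j\beta_j\le\overline\beta$, where $\underline\omega,\overline\alpha>0$ and $0<\overline\beta<1$. For $\theta\in\Theta$, we write $H_\theta^t$ for the stationary solution of the recursion in (\ref{model}), fed with the observed process. We set $H_t=H_{\theta^*}^t$. The following assumptions are in force throughout the paper.

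\medskip
\noindent\textbf{Assumption N}: $\E\xi_0^4<\infty$ and $\xi_0^2$ is not a.s.\ constant.

\medskip
\noindent\textbf{Assumption S}: $X$ is a strictly stationary, non-anticipative solution of (\ref{model}) with $\theta=\theta^*\in\Theta$.

\medskip
\noindent\textbf{Assumption Id}: if $q\ge1$, then $\sum_i\alpha_i^*z^i$ is not the zero polynomial, it has no common root with $1-\sum_j\beta_j^*z^j$, and $\alpha_p^*+\beta_q^*>0$.

\medskip
\noindent Assumption Id is the usual identifiability condition \cite{FZ04}. It is void for ARCH families.

The lower bounds concern two examples. In both, $d=3$, $\alpha>0$ and $\E\log(\alpha\xi_0^2)<0$, so that S and Id hold. The collection $\mathcal M$ contains $m^*$ and the full model $\overline m$, which has one more parameter.

\medskip
\noindent\textbf{Example 1}: $H_t=\omega+\alpha X_{t-2}^2$, and $\overline m$ is the ARCH(2) model.

\medskip
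\noindent\textbf{Example 2}: $H_t=\omega+\alpha X_{t-1}^2$, and $\overline m$ is either the ARCH(2) or the GARCH(1,1) model.

\subsection{The model selection criterion}

Set
\[
L_n(\theta)=-\frac12\sum_{t=1}^n\Big(\frac{X_t^2}{H_\theta^t}+\log H_\theta^t\Big).
\]
Let $\widehat L_n$ be the same expression with the unobserved $X_0,X_{-1},\ldots$ replaced by $0$. Let $\widehat\theta(m)$ maximize $\widehat L_n$ over $\Theta(m)$, and define
\[
\widehat C(m)=-2\widehat L_n\big(\widehat\theta(m)\big)+|m|\kappa_n,\qquad \widehat m\in\underset{m\in\mathcal M}{\mathrm{argmin}}\ \widehat C(m).
\]
By a \emph{penalty} we always mean a deterministic, positive, non-decreasing sequence with $\kappa_n=o(n)$. Formulas for penalties are understood for large $n$. We write $f\asymp g$ when $f/g$ stays between two positive constants.

\section{Asymptotic results}

We begin with a benchmark of classical type. It shows that zero coefficients, although they lie on the boundary of $\Theta$, do not by themselves affect the conclusion of \cite{K21}.

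\begin{Prop}\label{prop}
We have $\widehat\theta(m^*)-\theta^*=\mathcal O\big(\sqrt{\log\log n/n}\big)$ a.s. Suppose moreover that $\E X_0^4<\infty$ or, more generally, that $\partial^\nu_\theta H^0_{\theta^*}/H_0$ is square integrable for every multi-index $\nu$. Then $\widehat m$ is strongly consistent whenever $\kappa_n/\log\log n\to\infty$.
\end{Prop}

The next theorem needs no moment of the process.

\begin{Theo}\label{upper}
The estimator $\widehat m$ is strongly consistent, and $\widehat\theta(\widehat m)-\theta^*=\mathcal O\big(\sqrt{\log\log n/n}\big)$ a.s., under any one of the following conditions.
\begin{itemize}
\item[\rm(P1)] $\kappa_n\ge(\log n)^c$ for some $c>0$ and all large $n$, and
\[
\sum_n\frac{1}{n\kappa_n}\,\E\big[\xi_0^4\,\one_{\xi_0^2>\varepsilon\kappa_n}\big]<\infty\quad\text{for every }\varepsilon>0 .
\]
\item[\rm(P2)] $\liminf\kappa_n/\log n>0$ and $\E[\xi_0^4\log\log(3+|\xi_0|)]<\infty$.
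\item[\rm(P3)] $\kappa_n/(\log\log n)^\gamma\to\infty$ and $\E\exp(c|\xi_0|^{2/\gamma})<\infty$, for some $\gamma\ge1$ and $c>0$.
\end{itemize}
\end{Theo}

The two theorems below are the corresponding lower bounds.

\begin{Theo}\label{lower}
Consider Example 1 with $\alpha^2\E\xi_0^4>1$, or Example 2 with $\alpha^{3/2}\E|\xi_0|^3>1$ and $\PP(|\xi_0|\le u)\asymp u$ as $u\downarrow0$. If $\kappa_n/\log\log n\to\infty$ and
\begin{equation}\label{div}
\sum_n\frac{\kappa_n}{n}\,\PP(\xi_0^2>10\kappa_n)=\infty,
\end{equation}
then almost surely $\widehat C(\overline m)<\widehat C(m^*)$, and so $\widehat m\ne m^*$, for infinitely many $n$.
\end{Theo}

\begin{Theo}\label{bic}
Let $\varphi:[0,\infty)\to[1,\infty)$ be non-decreasing with $\varphi(x)=o(\log\log x)$. There exist a symmetric noise with $\E[\xi_0^4\varphi(|\xi_0|)]<\infty$, and an ARCH(1) process with finite variance driven by it, such that the BIC ($\kappa_n=\log n$) almost surely prefers ARCH(2) to ARCH(1) for infinitely many $n$.
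\end{Theo}

\begin{rem}\rm
The mechanism behind (\ref{div}) is the following. With infinite information, a very small value of the superfluous coefficient can double the fitted variance at a number of dates of order $\kappa_n$, at a total cost of order $\kappa_n$. One innovation with $\xi_t^2>10\kappa_n$ at one of these dates pays for this cost and for the penalty. New dates of this kind appear at each doubling of the sample size.
\end{rem}

Fix the law of the noise. Call a penalty \emph{universal} if it makes $\widehat m$ strongly consistent for all $p$, $q$, $\Theta$, $\theta^*$ and $\mathcal M$ satisfying S and Id.

\begin{cor}\label{cor1}
\begin{enumerate}
\item Let $r>4$ and $c>0$. The penalty $c(\log n)^{2/(r-2)}$ is universal if and only if $\E|\xi_0|^r<\infty$.
\item Let $\gamma\ge1$. All penalties with $\kappa_n/(\log\log n)^\gamma\to\infty$ are universal if and only if $\E\exp(c|\xi_0|^{2/\gamma})<\infty$ for some $c>0$.
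\end{enumerate}
For any given $s\in(0,4)$, both statements remain true if universality is required only among the processes with $\E|X_0|^s<\infty$.
\end{cor}

Thus the whole range of penalties of \cite{K21} survives below the fourth moment only for sub-Gaussian noise.

\begin{cor}\label{cor2}
In Example 2, assume that $\PP(|\xi_0|\le u)\asymp u$ as $u\downarrow0$ and $\PP(|\xi_0|>x)\asymp x^{-r}$ as $x\to\infty$, with $r>4$.
\begin{enumerate}
\item If $\alpha^{3/2}\E|\xi_0|^3<1$, then $\widehat m$ is strongly consistent whenever $\kappa_n/\log\log n\to\infty$.
\item If $\alpha^{3/2}\E|\xi_0|^3>1$, then $\widehat m$ is strongly consistent if and only if
\begin{equation}\label{test}
\sum_n\frac1{n\,\kappa_n^{r/2-1}}<\infty .
\end{equation}
\end{enumerate}
\end{cor}

For instance, the standardized Student law with six degrees of freedom has $\E|\xi_0|^3=2$, so the regime changes at $\alpha=2^{-2/3}\approx0.63$. For $\alpha=0.6$, the penalty $(\log n)^c$ is strongly consistent for every $c>0$. For $\alpha=0.7$, it is so exactly when $c>1/2$.

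\section{Concluding remarks}

For identifiable GARCH families, there is no need to change the contrast in order to remove the moment of the process. The price is paid in the penalty, and it is set by the tail of the noise. Under the noise assumption of \cite{K21}, namely $\E|\xi_0|^r<\infty$ for some $r>4$, the BIC is always large enough. By Corollary \ref{cor1}, no smaller power of $\log n$ is large enough for all these noises.

Theorem \ref{upper} uses the positivity of the GARCH coefficients. We do not claim it for models with a conditional mean, or for the whole affine causal class. We also leave aside the failure of Id, the critical case $\alpha^{3/2}\E|\xi_0|^3=1$ of Corollary \ref{cor2}, and the best constant at the scale $(\log\log n)^\gamma$.

\section{Proofs of the main results}

Below, $c$ and $C$ are positive non-random constants that may change from line to line. For random sequences, $\mathcal O$ and $o$ hold almost surely. The norm $\|\cdot\|$ of a vector is the maximum norm. Put $\F_t=\sigma(\xi_i,\,i\le t)$, $Y_t=\xi_t^2$, $\eta_t=Y_t-1$ and
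\[
x_t(\theta)=\frac{H_\theta^t}{H_t}-1,\qquad G(x)=\frac{x}{1+x},\qquad \psi(x)=\log(1+x)-G(x)\ge0 .
\]
Then
\begin{equation}\label{ell}
\ell_n(\theta):=2L_n(\theta)-2L_n(\theta^*)=\sum_{t=1}^n\big\{\eta_tG(x_t(\theta))-\psi(x_t(\theta))\big\}.
\end{equation}
We have $\psi'(x)=x/(1+x)^2$. Also $\psi(x)\ge c(x^2\wedge1)$ for $x\ge-1/2$, and $\psi(x)\ge G(x)^2/2$ for $x\ge0$. Finally, let $\Lambda_n(m)=2\widehat L_n(\widehat\theta(m))-2\widehat L_n(\theta^*)$.

\paragraph{Known facts.}
We use the following results. The first three hold under N, S and Id, with zero coefficients allowed.
\begin{itemize}
\item[(F1)] There are $s_0\in(0,1]$ and $\rho<1$ such that $\E|X_0|^{2s_0}<\infty$ and, for each $l$, some non-negative function $Z_l$ of $\xi_0,\ldots,\xi_{-l}$ satisfies $\E|X_0^2-Z_l|^{s_0}\le C\rho^l$. It is obtained by truncating the series of Bougerol and Picard \cite{BP}, whose matrix products have a geometrically decreasing fractional moment \cite[proof of Lemma 2.3]{BHK}.
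\item[(F2)] $\sup_\Theta|\widehat L_n-L_n|=\mathcal O(1)$. Indeed, the $t$-th terms differ by $\mathcal O(\rho^t(1+X_t^2))$ for some $\rho<1$ \cite[proof of Theorem 2.1]{FZ04}.
\item[(F3)] $\limsup n^{-1}\sup_{\mathcal K}\ell_n<0$ a.s.\ for each closed $\mathcal K\subset\Theta\setminus\{\theta^*\}$ \cite[proof of Theorem 2.1]{FZ04}.
\item[(F4)] (Pinelis \cite[Theorem 3.1]{Pin}.) Let $(M_n)$ be a martingale in a separable Hilbert space $\mathcal H$, with $M_0=0$ and bounded increments $\Delta_t$. If $\lambda>0$ and $\sum_t\E[\lambda^2\|\Delta_t\|_{\mathcal H}^2e^{\lambda\|\Delta_t\|_{\mathcal H}}\,|\,\F_{t-1}]\le B$ a.s., then $\PP(\sup_n\|M_n\|_{\mathcal H}\ge y)\le2e^{B-\lambda y}$.
\item[(F5)] If $\E(\alpha Y_0)^\tau=1$ for some $\tau\in(0,2)$, the stationary solution of $H_{t+1}=\omega+\alpha Y_tH_t$ satisfies $\PP(H_0>x)\asymp x^{-\tau}$ as $x\to\infty$. See \cite{Kes,Gol} and, when $\log(\alpha Y_0)$ is arithmetic, \cite{Gri,Kev}.
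\end{itemize}
By (F2), (F3) and $\kappa_n=o(n)$, the models $m\not\supseteq m^*$ are eventually rejected, and $\widehat\theta(m)\to\theta^*$ for $m\supseteq m^*$. Since $\Lambda_n(m^*)\ge0$,
\begin{equation}\label{enough}
\widehat m\text{ is strongly consistent as soon as }\Lambda_n(m)=o(\kappa_n)\text{ for all }m\supsetneq m^*.
\end{equation}
To bound a supremum over a rectangle of dimension $k$, we use a standard device. We work in the Sobolev space $\mathcal H$ of functions whose derivatives up to order $k$ are square integrable. Its norm is scaled so as to dominate the supremum norm.

\paragraph{The weights.}
Fix $\delta_0\in(0,\omega^*/2)$ such that the $\beta$-coordinates of $\overline\theta=\theta^*+2\delta_0(1,\ldots,1)$ have a sum less than $1$. Put $\overline H_t=1+H^t_{\overline\theta}$ and $D_t=1+\log\overline H_t$. By (F1), $\E\overline H_0^{s_0}<\infty$. Hence $D_0$ has all moments, and $\max_{t\le n}\overline H_t\le n^{2/s_0}$ eventually.

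As a function of $\theta$, $H_\theta^t$ is a power series with non-negative coefficients, and it converges at $\overline\theta$. So the $\F_{t-1}$-measurable weights
\[
W_{t,\nu}=\frac{\partial_\theta^\nu H^t_{\theta^*}}{\nu!\,H_t},\qquad\nu\in\N^d,
\]
are non-negative and, for $\|h\|\le\delta_0$,
\begin{equation}\label{series}
x_t(\theta^*+h)=\sum_{\nu\ne0}h^\nu W_{t,\nu},\qquad\sum_\nu(2\delta_0)^{|\nu|}W_{t,\nu}\le C\overline H_t .
\end{equation}
Write $\nu=\nu'+\nu''$, with $\nu'$ supported in $m^*$ and $\nu''$ outside $m^*$. Then
\begin{equation}\label{key}
W_{t,\nu}\le C_\nu D_t^{|\nu'|}(1+W_{t,\nu''}).
\end{equation}
To see this, let $f_j\ge0$ be the homogeneous part of degree $j$ of the series $\partial_\theta^{\nu''}H_\theta^t$, evaluated at $\theta^*$. As $\theta_i^*>0$ for $i\in m^*$, we have $\partial_\theta^\nu H^t_{\theta^*}\le C\sum_jj^{|\nu'|}f_j$. For a fixed $\lambda>1$ close to $1$, $\sum_j\lambda^jf_j=\partial_\theta^{\nu''}H^t_{\lambda\theta^*}\le C\overline H_t$. So, if $C'$ is large, the terms $j>C'D_t$ of $\sum_j j^{|\nu'|}f_j$ have a bounded sum. The others contribute at most $(C'D_t)^{|\nu'|}\partial_\theta^{\nu''}H^t_{\theta^*}$. Dividing by $H_t$ gives (\ref{key}).

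\medskip
The first lemma reduces the problem to one that is linear in finitely many weights.

\begin{lem}\label{lin}
Let $m\supseteq m^*$, $h=\widehat\theta(m)-\theta^*$ and $A=2+2/s_0$. There is an integer $N$ with the following property. Let $\mathcal N$ be the set of multi-indices supported in $m$ with $1\le|\nu|\le N$, and $W_t=(W_{t,\nu})_{\nu\in\mathcal N}$. Put $w_\nu=h^\nu$ if $|h^\nu|\ge n^{-A}$, and $w_\nu=n^{-A}$ otherwise. Then a.s.\ $w\to0$ and, for large $n$,
\begin{equation}\label{sign}
\sum_{\nu:\,w_\nu<0}|w_\nu|W_{t,\nu}\le\frac18\Big(1+\sum_{\nu:\,w_\nu>0}w_\nu W_{t,\nu}\Big)\quad\text{for all }t\le n,
\end{equation}
\begin{equation}\label{linbound}
\Lambda_n(m)\le\sum_{t=1}^n\eta_tG(w\cdot W_t)-c\sum_{t=1}^n\Gamma_t(w)^2+\mathcal O(1),
\end{equation}
where $\Gamma_t(w)=1\wedge\max_{\nu\in\mathcal N}|w_\nu|(1+W_{t,\nu})$.
\end{lem}

\noindent\emph{Proof.} Write $x_t=x_t(\widehat\theta(m))$, and recall that $h\to0$.

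1. \emph{Curvature.} The first derivatives of $H^0_\theta$ at $\theta^*$ are linearly independent. Indeed, by N, a series $c_0+\sum_jc_jX_{-j}^2$ vanishes a.s.\ only if all its coefficients vanish. This settles the case $q=0$. For $q\ge1$, put $\mathcal A(z)=\sum\alpha_i^*z^i$ and $\mathcal B(z)=1-\sum\beta_j^*z^j$. A vanishing directional derivative gives $a\mathcal B+b\mathcal A=0$, where the polynomials $a$ and $b$ describe the direction, vanish at $0$, and have degrees at most $p$ and $q$. By coprimality, $a=-P\mathcal A$ and $b=P\mathcal B$ for a polynomial $P$ with $P(0)=0$. Since $\alpha_p^*+\beta_q^*>0$, the degrees force $P=0$. The $\omega$-component of the direction is then zero too.

So, for $K$ large, the second moment matrix of $(W_{0,\nu})_{|\nu|=1}$ on the event $\{\overline H_0\le K\}$ is positive definite. On $\{\overline H_t\le K\}$, the terms of order at least two in (\ref{series}) total at most $CK\|h\|^2$. The ergodic theorem gives, for large $n$,
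\begin{equation}\label{curv}
\sum_{t=1}^n\psi(x_t)\one_{\overline H_t\le K}\ge cn\|h\|^2 .
\end{equation}

2. \emph{A polynomial rate.} Let $\varepsilon=1/(5d+5)$ and $E_t=\{\overline H_t\le t^\varepsilon\}$. On the rectangle $\{\theta\ge0:\|\theta-\theta^*\|\le\delta_0\}$, the function $G(x_t(\theta))=1-H_t/H^t_\theta$ has Sobolev norm at most $C\overline H_t^{d+1}$. The martingale $\sum_tt^{-3/4}\eta_t\one_{E_t}G(x_t(\cdot))$ is therefore bounded in $L^2(\mathcal H)$, and it converges a.s. Kronecker's lemma gives $\sum_{t\le n}\eta_t\one_{E_t}G(x_t)=o(n^{3/4})$.

Each term of (\ref{ell}) is at most $Y_t+CD_t$, and $\E[(Y_t+D_t)\one_{E_t^c}]\le Ct^{-\varepsilon s_0/2}$. By Kronecker's lemma again, the dates at which $E_t$ fails contribute at most $o(n^{1-\varepsilon s_0/4})$. Now $\ell_n(\widehat\theta(m))$ is bounded below by (F2), and $\{\overline H_t\le K\}\subset E_t$ for large $t$. With (\ref{curv}), this yields $\|h\|\le n^{-c}$ for large $n$.

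3. \emph{Linearization.} By (\ref{series}) and Step 2, we can fix $N$ so that $|x_t-w\cdot W_t|\le Cn^{-2}$ for all $t\le n$ and large $n$. Since $h_i\ge0$ for $i\notin m^*$, we have $w_\nu>0$ whenever $\nu'=0$. Put $P_t=\sum_{\nu'=0}w_\nu W_{t,\nu}$. By (\ref{key}),
\[
\sum_{\nu'\ne0}|w_\nu|W_{t,\nu}\le e_t(1+P_t),\qquad e_t:=C\|h\|D_t^N+Cn^{-2}.
\]
As $\max_{t\le n}D_t=\mathcal O(\log n)$, we have $\max_{t\le n}e_t\to0$. This proves (\ref{sign}).

It also gives $x_t\ge P_t/2-2e_t\ge-1/2$, and thus $\Gamma_t(w)\le C(|x_t|\wedge1)+Ce_t$. The ergodic theorem and (\ref{curv}) then imply
\[
\sum_{t\le n}\Gamma_t(w)^2\le C\sum_{t\le n}\psi(x_t)+Cn\|h\|^2+o(1)\le C\sum_{t\le n}\psi(x_t)+o(1).
\]
Finally, $G$ is Lipschitz on $[-1/2,\infty)$, so replacing $x_t$ by $w\cdot W_t$ changes $\sum_{t\le n}\eta_tG(x_t)$ by $o(1)$. Now (\ref{linbound}) follows from (\ref{ell}) and (F2). \fin

We shall treat large and small innovations separately, in the manner of Fuk and Nagaev \cite{FN}. The point is that the large ones can be excluded one weight at a time, so that the dimension does not affect the rate. Put
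\[
b_j=\kappa_{\lceil2^{(j-1)/A}\rceil},\qquad u_{t,\nu,j}=1\wedge2^{-j}(1+W_{t,\nu}),\qquad V_{t,\nu,j}=\sum_{i=1}^tu_{i,\nu,j}^2 .
\]

\begin{lem}\label{big}
Assume {\rm(P1)}, {\rm(P2)} or {\rm(P3)}, and fix $\nu$ and $\varepsilon>0$. Almost surely, for all large $j$,
\[
Y_tu_{t,\nu,j}\le\varepsilon(b_j+V_{t,\nu,j})\quad\text{for all }t\ge1 .
\]
\end{lem}

\noindent\emph{Proof.} We drop the index $\nu$.

1. Let $T(y)=\E[Y_0^2\one_{Y_0>y}]$. For $0<u\le1$ we have $\PP(uY_0>y)\le u^2T(y)/y^2$. Moreover, for $b>0$,
\[
\sum_t\frac{u_{t,j}^2}{(b+V_{t,j})^2}\le\int_0^\infty\frac{dv}{(b+v)^2}=\frac1b,
\]
a kind of bound familiar from stochastic regression \cite{LW}. Conditioning on $\F_{t-1}$, we get
\begin{equation}\label{crude}
\PP\big(\exists t:\ Y_tu_{t,j}>\varepsilon(b+V_{t,j})\big)\le\frac{T(\varepsilon b)}{\varepsilon^2b}.
\end{equation}
With $b=b_j$, this is summable in $j$. Under (P1) this follows by Cauchy condensation. Under (P3) it follows from $T(y)\le C\exp(-cy^{1/\gamma})$ and $b_j^{1/\gamma}/\log j\to\infty$. The Borel--Cantelli lemma settles these two cases.

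2. Assume (P2). As $b_j\ge cj$, we may replace $b_j$ by $j$. For $t>8^j$ we have $V_{t,j}\ge2^j$, so these dates are handled by (\ref{crude}) with $b=2^j$ and $\varepsilon/2$.

The weight $W_{t,\nu}$ is a ratio of two series $c_0+\sum_i c_iX_{t-i}^2$ with non-negative, geometrically bounded coefficients. Its denominator is at least $\omega^*$. By (F1), there are $l=l(j)\le Cj$ and a stationary sequence $\widetilde W_t\ge0$, with $\widetilde W_t$ a function of $\xi_{t-1},\ldots,\xi_{t-l}$, such that $\PP(|\widetilde W_t-W_{t,\nu}|>1)\le16^{-j}$. Define $\widetilde u_{t,j}$ and $\widetilde V_{t,j}$ from it, with $\widetilde V_{t,j}=0$ for $t\le0$. Almost surely, for large $j$, we have $1/2\le\widetilde u_{t,j}/u_{t,j}\le2$ for all $t\le8^j$. By the Borel--Cantelli lemma and the independence of $Y_t$ from $\F_{t-1}$, it suffices to show that $\E Q(8Y_0/\varepsilon)<\infty$, where
\[
Q(y)=\sum_{j\ge1}\sum_{t\ge1}\PP\big(y\,\widetilde u_{t,j}>j+\widetilde V_{t,j}\big).
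\]
We prove that $Q(y)\le Cy^2\log\log(3+y)$.

3. We first use a Wald-type argument for $l$-dependent variables (compare \cite{Jan}). The variables $\widetilde u_{t,j}$ and $\widetilde V_{t-l,j}$ are independent, and $\sum_t\widetilde u_{t,j}^2\one_{\widetilde V_{t-l,j}\le x}\le x+l$. Hence $\sum_t\PP(\widetilde V_{t-l,j}\le x)\le(x+l)/\E\widetilde u_{0,j}^2$. For $x\ge j$ and $0<v<1$, it follows that
\begin{equation}\label{wald}
\sum_t\PP(\widetilde u_{t,j}>v,\ \widetilde V_{t,j}\le x)\le Cx\,\frac{\PP(\widetilde u_{0,j}>v)}{\E\widetilde u_{0,j}^2}\le Cx\Big(\frac{\PP(u_{0,j}>v/2)}{\E u_{0,j}^2}+4^{-j}\Big).
\end{equation}
The last step uses $\E\widetilde u_{0,j}^2\ge4^{-j}$ and $\E u_{0,j}^2\le4\E\widetilde u_{0,j}^2+16^{-j}$.

Next, put $U=1+W_{0,\nu}$ and $I_i=\E(U\wedge2^i)^2$ for $i\in\Z$. Then $\E u_{0,j}^2=4^{-j}I_j$ and $I_i-I_{i-1}\ge\frac34\,4^i\,\PP(U>2^i)$. So, for integers $k,J\ge1$,
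\begin{equation}\label{tele}
\sum_{j=1}^J\frac{\PP(u_{0,j}>2^{-k})}{\E u_{0,j}^2}\le\frac43\,4^k\sum_{j=1}^J\frac{I_{j-k}-I_{j-k-1}}{I_j}\le\frac43\,4^k\Big(1+\frac Jk\Big),
\end{equation}
because $(I_i)$ is non-decreasing and so any $k$ consecutive terms of the middle sum total at most $1$.

Split $Q(y)$ according to the $i\ge0$ for which $2^i\le j+\widetilde V_{t,j}<2^{i+1}$. Only $2^i<y$ and $j<2^{i+1}$ contribute. We apply (\ref{wald}) with $x=2^{i+1}$ and $v=2^i/y$, and then (\ref{tele}) with $k=\lceil\log_2(2/v)\rceil$. This gives
\[
Q(y)\le C\sum_{i:\,2^i<y}2^i\,\frac{y^2}{4^i}\Big(1+\frac{2^i}{1+\log_2y-i}\Big)\le Cy^2\log\log(3+y).
\]
\fin

\begin{lem}\label{mart}
Assume {\rm(P1)}, {\rm(P2)} or {\rm(P3)}, and let $\delta>0$. Almost surely there is $\varrho>0$ such that
\[
\sum_{t=1}^n\eta_tG(w\cdot W_t)\le4\delta\Big(\kappa_n+\sum_{t=1}^n\Gamma_t(w)^2\Big)
\]
for all $n$ and all $w\in\R^{\mathcal N}$ that satisfy (\ref{sign}) and $n^{-A}\le|w_\nu|\le\varrho$ for every $\nu$.
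\end{lem}

\noindent\emph{Proof.}
1. \emph{Boxes.} Given signs $\sigma_\nu$ and integers $k_\nu\ge1$, consider the box of the points $w_\nu=\sigma_\nu2^{-k_\nu}z_\nu$ with $z\in[1,2]^{\mathcal N}$. Call $k=\max_\nu k_\nu$ its level. There are at most $(2k)^{|\mathcal N|}$ boxes of level $k$. Fix a box, and put
\[
u_t=\max_\nu u_{t,\nu,k_\nu},\qquad V_t=\sum_{i\le t}u_i^2,\qquad\zeta_\nu=2^{-k_\nu}W_{t,\nu},\qquad\zeta^\pm=\sum_{\sigma_\nu=\pm1}\zeta_\nu .
\]
Define $g_t(z)=G(w\cdot W_t)$ if $\zeta^-\le(1+\zeta^+)/4$, and $g_t=0$ otherwise. The first case occurs whenever one point of the box satisfies (\ref{sign}) at date $t$. In that case $1+w\cdot W_t\ge(1+\zeta^+)/2$ on the whole box, so that $\zeta_\nu/(1+w\cdot W_t)\le2(\zeta_\nu\wedge1)\le2u_t$. As $|G^{(j)}(x)|=j!(1+x)^{-j-1}$ for $j\ge1$, the Sobolev norm on $[1,2]^{\mathcal N}$ satisfies
\[
\|g_t\|_{\mathcal H}\le C_0u_t,
\]
where $C_0$ depends only on $|\mathcal N|$.

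2. \emph{Truncated martingales.} Let $\varepsilon>0$ and $x=2^ib_k$, with $i\ge0$ and $k$ large. Put $Y_t'=Y_t\one_{u_tY_t\le2\varepsilon x}$. Let $(M_n)$ be the $\mathcal H$-valued martingale with increments
\[
\Delta_t=\one_{V_t\le x}\big(Y_t'-\E[Y_t'|\F_{t-1}]\big)g_t .
\]
They satisfy $\|\Delta_t\|_{\mathcal H}\le2C_0\varepsilon x$ and $\|\Delta_t\|_{\mathcal H}\le C_0(1+Y_t)u_t\one_{V_t\le x}$. Also $\sum_tu_t^2\one_{V_t\le x}\le x$.

Under (P1) or (P2), use (F4) with $\lambda=\log x/(4C_0\varepsilon x)$. Since $e^{\lambda\|\Delta_t\|_{\mathcal H}}\le\sqrt x$, we may take $B=C\lambda^2x^{3/2}$, which is bounded in $x$. Thus
\[
\PP\big(\sup_n\|M_n\|_{\mathcal H}\ge\delta x\big)\le C_\varepsilon\,x^{-\delta/(4C_0\varepsilon)} .
\]
Here $b_k\ge k^c$ for large $k$. We fix $\varepsilon$ so small that this bound is summable over all $i$ and all boxes.

Under (P3), take $\varepsilon=1$. The two bounds on $\Delta_t$ give $\|\Delta_t\|_{\mathcal H}\le2C_0x^{1-1/\gamma}(1+Y_t^{1/\gamma})$. With $\lambda=c_1x^{1/\gamma-1}$ and $c_1$ small, (F4) applies with $B=C\lambda^2x\le\lambda\delta x/2$. The probability above is then at most $2\exp(-c_1\delta x^{1/\gamma}/2)$. This is again summable, because $b_k^{1/\gamma}/\log k\to\infty$.

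In all cases, almost surely, $\sup_n\|M_n\|_{\mathcal H}<\delta x$ for all $i$ and all boxes of large level.

3. \emph{Conclusion.} Take $n$ and $w$ as in the statement, and the box containing $w$ with $k_\nu=\lceil\log_2(1/|w_\nu|)\rceil$. All the $k_\nu$ are large if $\varrho$ is small. Moreover $k\le1+A\log_2n$, so $b_k\le\kappa_n$. Let $x$ be the smallest of the numbers $2^ib_k$ that is at least $V_n$.

By Lemma \ref{big}, $u_tY_t\le\varepsilon(b_k+V_t)\le2\varepsilon x$, so $Y_t'=Y_t$ for $t\le n$. Furthermore $0\le1-\E[Y_t'|\F_{t-1}]\le u_t\E Y_0^2/(2\varepsilon x)$. Therefore, as $x\ge b_k$ is large,
\[
\sum_{t=1}^n\eta_tG(w\cdot W_t)\le\|M_n\|_{\mathcal H}+\frac{C_0\E Y_0^2}{2\varepsilon}\le2\delta x\le2\delta(b_k+2V_n).
\]
It remains to note that $u_t\le\Gamma_t(w)$. \fin

The last two lemmas concern Examples 1 and 2, with $\E(\alpha Y_0)^\tau=1$ for some $\tau\in(0,2)$. In Example 2 we assume only that $\PP(Y_0\le u/2)\ge c\,\PP(Y_0\le u)>0$ for $0<u\le1$. Let $\mathbf e$ be the unit vector of the superfluous coordinate, and $R_t=W_{t,\mathbf e}$. Thus $R_t=X_{t-1}^2/H_t$ in Example 1. In Example 2, $R_t=X_{t-2}^2/H_t$ for ARCH(2) and $R_t=H_{t-1}/H_t$ for GARCH(1,1). For $x\ge1$, put
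\[
F(x)=x^{-\tau}\ \text{ in Example 1},\qquad F(x)=x^{-\tau}\,\PP(Y_0\le1/x)\ \text{ in Example 2}.
\]
In both cases $F(2x)\ge cF(x)$.

\begin{lem}\label{count}
We have $\PP(R_0>x)\le CF(x)$ for $x\ge1$. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, as $x\to\infty$ and $nF(x)\to\infty$,
\[
\liminf\PP\big(\#\{t\in(n,2n]:R_t>x\}\ge c_\varepsilon nF(x)\big)\ge1-\varepsilon .
\]
\end{lem}

\noindent\emph{Proof.} In Example 1, the even and the odd dates carry two independent copies of the chain in (F5). Also $R_{t+1}=Y_tH_t/H_{t+1}$, where the three variables on the right are independent. In Example 2,
\[
H_{t+1}/H_t=\omega/H_t+\alpha Y_t\qquad\text{and}\qquad0\le H_t/H_{t+1}-\alpha X_{t-1}^2/H_{t+1}\le1 .
\]
The tail bound follows from these relations and (F5).

Put $\chi(u)=1\wedge(u-1)_+$ and $\chi_t=\chi(H_t/x)$, so that $\E\chi_0\asymp x^{-\tau}$. For the chain in (F5), write $H_j=\Pi_jH_0+H_j'$ with $\Pi_j=\prod_{i=0}^{j-1}\alpha Y_i$. The pair $(\Pi_j,H_j')$ is independent of $H_0$, and $H'_j\le H_j$. For $0<s<\tau\wedge1$ we have $\E(\alpha Y_0)^s<1$, and
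\[
\mathrm{cov}(\chi_0,\chi_j)\le\E\big[\chi_0\big(\chi_j-\chi(H_j'/x)\big)\big]\le\E\Pi_j^s\ \E\big[(H_0/x)^s\one_{H_0>x}\big]\le C\big(\E(\alpha Y_0)^s\big)^jx^{-\tau}.
\]
Hence $\mathrm{var}(\sum_{n\le t<2n}\chi_t)\le Cnx^{-\tau}$ in both examples.

Let $\iota_t=\one_{Y_t\ge1}$ in Example 1 and $\iota_t=\one_{Y_t\le1/x}$ in Example 2. Put $S=\sum_{n\le t<2n}\chi_t\iota_t$. Then $\E S\asymp nF(x)$. Since the $\chi_t(\iota_t-\E\iota_t)$ are martingale differences, $\mathrm{var}(S)\le CnF(x)$. So $S/\E S\to1$ in probability.

In Example 2, each non-zero term of $S$ has $R_{t+1}>cx$ when $x$ is large. In Example 1, it has $R_{t+1}>x/K$ unless $H_{t+1}>K$. The terms with $H_{t+1}>K$ have total mean $\PP(H_0>K)\E S$. For $K$ large, their sum exceeds $\E S/2$ with probability at most $\varepsilon$. In both examples, we conclude by multiplying $x$ by a constant. \fin

Put $\Psi(z)=\E\psi(x_0(\theta^*+\mathbf e/z))$. When $\overline m$ is ARCH(2), we have $x_t(\theta^*+\mathbf e/z)=R_t/z$, so that
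\begin{equation}\label{Psi}
\Psi(z)\le\int_0^\infty(u\wedge u^{-1})\,\PP(R_0>uz)\,du .
\end{equation}

\begin{lem}\label{over}
Let $k$ run over an infinite set of integers, with $K_k\ge1$ and $y_k/\log k\to\infty$. Suppose that for every $\varepsilon>0$ there are numbers $z_k$, defined for large $k$, such that
\[
z_k/K_k\to\infty,\qquad2^k\Psi(z_k)\le\varepsilon y_k,\qquad N_k:=2^kF(z_k/K_k)\to\infty,\qquad\sum_kN_k\,\PP(Y_0>10K_ky_k)=\infty .
\]
Then almost surely, for infinitely many $k$, some $n\in(2^k,2^{k+1}]$ has $\Lambda_n(\overline m)-\Lambda_n(m^*)>y_k$.
\end{lem}

\noindent\emph{Proof.} Fix $\varepsilon$. For large $k$, the point $\theta_k=\theta^*+\mathbf e/z_k$ lies in $\Theta$, and $x_t:=x_t(\theta_k)\ge R_t/z_k$. For $n\in(2^k,2^{k+1}]$, consider the $\F_{n-1}$-measurable event
\[
B_n=\Big\{R_n>z_k/K_k,\quad\sum_{t\le n}\psi(x_t)\le y_k,\quad\sum_{t<n}\eta_tG(x_t)\ge-y_k\Big\}.
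\]
By Markov's inequality, the second condition holds for all $n\le2^{k+1}$ with probability at least $1-2\varepsilon$. By Doob's inequality and $G^2\le2\psi$, the third does so with probability at least $1-C\varepsilon/y_k$. Let $\Omega_k$ be the event that at least $c_\varepsilon N_k$ of the $B_n$ of this block occur. Lemma \ref{count} gives $\liminf\PP(\Omega_k)\ge1-3\varepsilon$.

Put $a_k=N_k\PP(Y_0>10K_ky_k)$ and $\Sigma=\sum_ka_k\one_{\Omega_k}$. If an event $E=\{\Sigma\le K\}$ had probability greater than $3\varepsilon$, we would get $K\ge\sum_ka_k\PP(\Omega_k\cap E)=\infty$. Thus $\PP(\Sigma=\infty)\ge1-3\varepsilon$. On $\{\Sigma=\infty\}$, L\'evy's conditional Borel--Cantelli lemma shows that infinitely many of the events $B_n\cap\{Y_n>10K_ky_k\}$ occur.

On such an event $G(x_n)\ge1/(2K_k)$, and (\ref{ell}) gives $\ell_n(\theta_k)\ge2y_k$ for large $k$. By (F2), $\Lambda_n(\overline m)\ge2y_k-\mathcal O(1)$. On the other hand, $\Lambda_n(m^*)=\mathcal O(\log k)$ by (\ref{lil}) below, whose proof does not use the present lemma. We conclude by letting $\varepsilon\to0$. \fin

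\paragraph{Proof of Proposition \ref{prop}}
Let $m\supseteq m^*$, use the notation of Lemma \ref{lin}, and suppose that $\E\|W_0\|^2<\infty$. This always holds for $m=m^*$, by (\ref{key}). It holds for every $m$ under the additional assumption of the proposition; when $\E X_0^4<\infty$, this follows from (\ref{series}).

We use the identity $G(x)=x-x^2+x^2G(x)$. Stout's law of the iterated logarithm for stationary ergodic square integrable martingale differences \cite{Sto} gives $\sum_{t\le n}\eta_tW_t=\mathcal O(\sqrt{n\log\log n})$. The ergodic theorem gives $\sum_{t\le n}\eta_t(w\cdot W_t)^2=o(n\|w\|^2)$. By (\ref{sign}), $w\cdot W_t\ge-1/8$, so the third term contributes at most
\[
C\|w\|^2\sum_{t\le n}|\eta_t|\,\|W_t\|^2\big(1\wedge\|w\|\|W_t\|\big).
\]
This is $o(n\|w\|^2)$, by $w\to0$, the ergodic theorem and dominated convergence. Since $\Gamma_t(w)\ge\|w\|\ge\|h\|$ for large $n$, (\ref{linbound}) yields
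\[
0\le\Lambda_n(m)\le\mathcal O\big(\|w\|\sqrt{n\log\log n}\big)-cn\|w\|^2+\mathcal O(1).
\]
Consequently,
\begin{equation}\label{lil}
\Lambda_n(m)=\mathcal O(\log\log n)\qquad\text{and}\qquad\widehat\theta(m)-\theta^*=\mathcal O\big(\sqrt{\log\log n/n}\big).
\end{equation}
The proposition follows from (\ref{lil}) and (\ref{enough}). \fin

\paragraph{Proof of Theorem \ref{upper}}
Let $m\supsetneq m^*$. Take $\delta>0$ with $4\delta$ smaller than the constant $c$ of (\ref{linbound}). Lemmas \ref{lin} and \ref{mart} give $\Lambda_n(m)\le4\delta\kappa_n+\mathcal O(1)$. As $\delta$ is arbitrarily small and $\kappa_n\to\infty$, (\ref{enough}) applies. The rate of $\widehat\theta(\widehat m)$ then comes from Proposition \ref{prop}. \fin

\paragraph{Proof of Theorem \ref{lower}}
The continuous function $s\mapsto\E(\alpha Y_0)^s$ is less than $1$ for small $s>0$. It therefore equals $1$ at some $\tau$, with $\tau<2$ in Example 1 and $\tau<3/2$ in Example 2. Hence $F(x)\asymp x^{-a}$ with $a=\tau$ or $a=\tau+1/2$ respectively. In both cases $0<a<2$.

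1. We claim that $\Psi(z)\le C_1z^{-a}$ for large $z$. If $\overline m$ is ARCH(2), this follows from (\ref{Psi}) and Lemma \ref{count}. If $\overline m$ is GARCH(1,1), then
\[
x_t:=x_t(\theta^*+\mathbf e/z)=\sum_{j\ge1}z^{-j}H_{t-j}/H_t=(1+x_{t-1})R_t/z .
\]
Let $u\ge1$, $z\ge4$ and $j_0=\lceil2/\tau\rceil$. If $x_t>u$, then $H_{t-j}/H_t>u(z/2)^j$ for some $j$. For $j\le j_0$, this forces one of $R_t,\ldots,R_{t-j+1}$ to exceed $u^{1/j_0}z/2$. For $j>j_0$, it forces $H_{t-j}>\omega u(z/2)^j$. By Lemma \ref{count} and (F5), $\PP(x_t>u)\le Cz^{-a}u^{-c}$. The claim now follows from
\[
\psi(x_t)\le\psi(2R_t/z)+\one_{x_{t-1}>1}+\log(1+x_t)\one_{x_t>1}.
\]

2. Let $y_k$ be a value of $\kappa_n$ that maximizes $\kappa_n\PP(Y_0>10\kappa_n)$ over $2^{k+1}\le n<2^{k+2}$. Then $y_k\ge\kappa_n$ for $n\le2^{k+1}$, $y_k/\log k\to\infty$ and $y_k=o(2^k)$. By (\ref{div}), $\sum_ky_k\PP(Y_0>10y_k)=\infty$.

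Take $K_k=1$, and define $z_k$ by $C_12^kz_k^{-a}=\varepsilon y_k$. Then $z_k\to\infty$ and $N_k\asymp y_k$. By Lemma \ref{over}, almost surely
\[
\widehat C(m^*)-\widehat C(\overline m)=\Lambda_n(\overline m)-\Lambda_n(m^*)-\kappa_n>0\quad\text{for infinitely many }n .
\]
\fin

\paragraph{Proof of Theorem \ref{bic}}
We tune the law of $Y_0$ near zero, which governs the tail of $R_0$, to a sparse sequence of large atoms.

1. \emph{The noise.} Put $v_0=0$. Choose $v_1$ large and $v_{i+1}\ge v_i^4$, in such a way that $\varphi(\sqrt{v_i})\le2^{-i}\log\log v_i$ for $i\ge1$. Define
\[
g(u)=\frac1{4+\log(v_i/u)}\quad\text{for }v_{i-1}<u\le v_i,\qquad J(x)=\exp\int_0^{\log x}g(u)\,du\quad\text{for }x\ge1 .
\]
As $0<g\le1/4$, the function $J$ increases and $x^{-1/4}J(x)$ does not. Let $Y_0$ satisfy
\[
\PP(Y_0\le1/x)=\tfrac12x^{-1/2}J(x)\quad(x\ge1),\qquad\PP(Y_0=v_i)=\frac1{v_i^2\log\log v_i}\quad(i\ge1).
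\]
These two parts contribute at most $1/6$ and $1/4$ to $\E Y_0$. The remaining mass, which is less than $1/2$, can thus be placed at one point of $(1,v_1)$ so that $\E Y_0=1$. Let $\xi_0=\pm\sqrt{Y_0}$, with an independent symmetric sign. Then $\E[\xi_0^4\varphi(|\xi_0|)]<\infty$.

Consider Example 2 with $\overline m$ equal to ARCH(2) and $\alpha=(\E Y_0^{3/2})^{-2/3}$. Since $\alpha<1$, the process has a finite variance. Here $\tau=3/2$ and $F(x)=\frac12x^{-2}J(x)$.

2. \emph{Estimates.} Let $k$ run over the integers of the intervals $[\sqrt{v_i},v_i/60]$, for large $i$. Put $y_k=k$ and $K_k=v_i/(20k)\in[3,k]$. On $[k/8,k]\subset(v_{i-1},v_i]$, we have $g\asymp1/\log K_k$ with absolute constants. So, if $k/4\le\log z\le k$,
\[
J(z/K_k)\ge cJ(z),\qquad\int_{\sqrt z}^zJ(x)\frac{dx}x\le CJ(z)\log K_k,\qquad\int_1^{\sqrt z}J(x)\frac{dx}x\le kJ(z)e^{-ck/\log k}\le CJ(z).
\]
With (\ref{Psi}) and Lemma \ref{count}, the last two bounds give $\Psi(z)\le C_2z^{-2}J(z)\log K_k$.

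Define $z_k$ by $C_22^kz_k^{-2}J(z_k)\log K_k=\varepsilon k$. Since $1\le J(z)\le z^{1/4}$, we do have $k/4\le\log z_k\le k$ for large $k$. Hence $z_k/K_k\to\infty$, $2^k\Psi(z_k)\le\varepsilon y_k$, and
\[
N_k=2^kF(z_k/K_k)\ge c\,\varepsilon\,kK_k^2/\log K_k\to\infty .
\]

3. \emph{Divergence.} As $10K_ky_k<v_i$, for each large $i$ we get
\[
\sum_{\sqrt{v_i}\le k\le v_i/60}N_k\,\PP(Y_0>10K_ky_k)\ge\frac{c\,\varepsilon}{\log\log v_i}\sum_{\sqrt{v_i}\le k\le v_i/60}\frac1{k\log(v_i/k)}\ge c\,\varepsilon .
\]
So Lemma \ref{over} applies. This proves the theorem, because $y_k\ge\log n$ for $n\le2^{k+1}$ and $k\ge3$. \fin

\paragraph{Proof of Corollary \ref{cor1}}
Given $s<4$, take $\tau\in(s/2,2)$ and consider Example 1 with $\alpha=(\E Y_0^\tau)^{-1/\tau}$. As $Y_0$ is not constant, $\E(\alpha Y_0)^{s/2}<1<\alpha^2\E\xi_0^4$. So the process is stationary with $\E|X_0|^s<\infty$, and it is covered by Theorem \ref{lower}.

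1. Let $\kappa_n=c(\log n)^{2/(r-2)}$ with $r>4$. As $y\to\infty$,
\[
y^2\sum_{n:\,\kappa_n<y}\frac1{n\kappa_n}\asymp y^{r/2}\qquad\text{and}\qquad\sum_{n:\,\kappa_n<y}\frac{\kappa_n}n\asymp y^{r/2}.
\]
By Fubini's theorem, (P1) holds if $\E|\xi_0|^r<\infty$, and (\ref{div}) holds otherwise.

2. Sufficiency is (P3). Conversely, suppose that $\E\exp(cY_0^{1/\gamma})=\infty$ for all $c>0$. By Fubini's theorem, $\sum_nn^{-1}\PP(Y_0>10K(\log\log n)^\gamma)=\infty$ for every $K$. The series still diverges when $K$ is replaced by a sequence $K_n$ that increases to infinity slowly enough. Then $\kappa_n=K_n(\log\log n)^\gamma$ is a penalty that satisfies (\ref{div}). \fin

\paragraph{Proof of Corollary \ref{cor2}}
1. Here $\E H_0^s<\infty$ for some $s>3/2$, and $\E Y_0^{-s'}<\infty$ for all $s'\in(0,1/2)$. The event $\{H_{t-j}/H_t>x\}$ implies the two independent events $\{H_{t-j}>\omega x\}$ and $\{\prod_{i=1}^j\alpha Y_{t-i}<1/x\}$. Its probability is thus at most $C_jx^{-s-s'}$. Choosing $s'$ with $s+s'>2$, we see that $H_{t-j}/H_t$ is square integrable. Each $W_{t,\nu}$ is at most $CH_{t-j}/H_t$ for some $j\ge0$, so Proposition \ref{prop} applies.

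2. When $\kappa_n\to\infty$, the terms of the series in (P1) and in (\ref{div}) are both of order $n^{-1}\kappa_n^{1-r/2}$. If (\ref{test}) holds, monotonicity gives $\kappa_n\ge c(\log n)^{2/(r-2)}$. So (P1) is satisfied.

Suppose that (\ref{test}) fails. It then fails for $\kappa_n'=\max\{\kappa_n,(\log n)^{1/r}\}$ as well, since otherwise the previous bound would force $\kappa_n'=\kappa_n$ for large $n$. Theorem \ref{lower} applies to $(\kappa_n')$, and the inequality $\widehat C(\overline m)<\widehat C(m^*)$ persists when the penalty is decreased. \fin

\end{document}
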